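# Counting Good Arms with Quantum Channel Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-time bandit oracle can be queried in superposition over the arms, but it draws fresh rewards at every call. Such an oracle is known to give no speedup for best arm identification. We show that it gives a polynomial speedup for counting good arms, and we determine this speedup up to logarithmic factors. If each of $N$ mean rewards is at most $\gamma$ or at least $1-\gamma$, then estimating the fraction of good arms to accuracy $\varepsilon$ takes $\tilde\Theta(\min\{N,\varepsilon^{-\kappa}\})$ calls, where $\kappa=\pi/(2\arctan\frac{1-\gamma}{\gamma})$. For $\gamma=1/3$ the exponent is $1.4187\ldots$, strictly between the unitary exponent 1 and the classical exponent 2. For general promises, the complexity is characterized by a polynomial approximation problem. The lower bound extends the adversary and polynomial methods to these non-unitary oracles. The upper bound applies to every quantum circuit that accesses the arms through weighted averages, including Hamiltonian simulation.

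## 1 Introduction

Search and approximate counting are two basic sources of quantum speedups for unstructured problems. Both speedups are quadratic, and both come from repeating Grover's iteration coherently many times [2, 3]. They extend to multi-armed bandits when the rewards are produced by a unitary oracle [4, 12].

The situation changes when the oracle involves randomness that the algorithm cannot control. Regev and Schiff [5] proved that a constant failure probability removes the speedup for search. The same is true under dephasing and depolarizing noise [6], and related lower bounds are known for collision finding [7] and in terms of fractional block sensitivity [8]. In quantum metrology, generic noise likewise restores the classical scaling [9].

Buchholz, Kübler and Schölkopf [1] brought this question to bandits. Their *one-time oracle* samples new rewards for all arms at each call, so it acts as a quantum channel and its answers cannot be uncomputed. They proved that best arm identification is then as hard as it is classically. They also asked how far the polynomial method [10] and the adversary method [11] carry over to non-unitary oracles.

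These results suggest that counting should lose its speedup too. Here we show that it does not. If the mean rewards lie in a known finite set, the full quadratic speedup survives. If we know only that good and bad arms are separated by a gap, part of it survives. We identify that part by matching a new algorithm with an adversary bound whose dual is a polynomial approximation problem. In the standard bounded-error setting, this problem can be solved explicitly.

Section 2 introduces the model and states the results. Section 3 explains the ingredients of the proofs, which are given in full in the appendices.

## 2 Setting and Main Results

### 2.1 Bandits with one-time oracles

There are $N$ arms with Bernoulli rewards of means $p_1,\dots,p_N$. A call to the one-time oracle of [1] draws independent bits $X^j\sim\mathrm{Ber}(p_j)$, applies
$$|j\rangle|c\rangle\mapsto|j\rangle|c\oplus X^j\rangle,$$
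and discards the bits. Different calls are independent. Between calls, the algorithm may apply arbitrary error-free quantum operations.

We call $x_j=2p_j-1$ the *bias* of arm $j$. Define the projections
$$P_j=|j\rangle\langle j|\otimes|-\rangle\langle-|,\qquad P_0=1-\sum_{j\ge1}P_j .$$
We always follow a call by a NOT gate on the reward qubit. A call then applies
$$P_0+\sum_{j\ge1}\sigma_jP_j,\tag{1}$$
where the $\sigma_j=2X^j-1$ are independent signs with means $x_j$.

### 2.2 Counting good arms

A *promise* is a union $E=E_+\cup E_-$ of two disjoint nonempty compact subsets of $[-1,1]$. All biases are known to lie in $E$. Let $\varphi=\pm1$ on $E_\pm$. The *label* of arm $j$ is $\varphi_j=\varphi(x_j)$, and the arm is *good* if $\varphi_j=1$.

For $0<\varepsilon\le1/4$, let $Q_E(N,\varepsilon)$ be the least number of calls needed to estimate the fraction of good arms to additive error $\varepsilon$, with probability at least $2/3$ for every $x\in E^N$. The promise is fixed, and implied constants may depend on it. In bounds on $Q_E$, a tilde hides powers of $\log(1/\varepsilon)$ only.

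By Hoeffding's inequality, $O(\log(1/\eta))$ classical pulls determine one label with error probability $\eta$. We call this a *lookup*. Sampling arms and looking them up gives the classical complexity $\tilde\Theta(\min\{N,\varepsilon^{-2}\})$.

### 2.3 Main results

We begin with the bounded-error promise, in which each arm reports its label with an unknown error probability of at most $\gamma$.

**Theorem 1.** *Fix $0<\gamma<1/2$. Suppose that good arms have $p_j\ge1-\gamma$ and all other arms have $p_j\le\gamma$. Then, for all $N$ and $\varepsilon$,*
$$Q_E(N,\varepsilon)=\tilde\Theta\big(\min\{N,\varepsilon^{-\kappa(\gamma)}\}\big),\qquad \kappa(\gamma)=\frac{\pi}{2\arctan\frac{1-\gamma}{\gamma}} .$$

The exponent increases from 1 to 2 as $\gamma$ goes from $0$ to $1/2$. Thus a polynomial speedup exists at every such noise level, but it is never quadratic.

To treat other promises, define the *weight* of a real polynomial $g(y)=\sum_kg_ky^k$ as $\|g\|_{\rm w}=\sum_k|g_k|$. Write $\|\cdot\|_E$ for the supremum norm on $E$, and put
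$$W_E(t)=\inf_g\Big(t\,\|g\|_{\rm w}+t^2\,\|g-\varphi\|_E^2\Big).$$

**Theorem 2.** *For every promise $E\subset(-1,1)$, the quantities $Q_E(N,\varepsilon)$ and $\min\{N,W_E(1/\varepsilon)\}$ agree up to a factor $O(\log(1/\varepsilon))$.*

In other words, the optimal algorithm splits the label into a polynomial and a remainder. It pays the quantum rate for the polynomial and the classical rate for the remainder.

If $E$ is finite, interpolation gives $W_E(t)=O(t)$. For any promise, the expected outcome of a lookup with $D$ pulls is a polynomial of weight at most $2^D$ and error $O(e^{-cD})$. Hence $W_E(t)=O(t^{2-c'})$ for some $c'>0$.

The upper bounds are not specific to counting. Fix a probability vector $w$ on the arms. An *averaging gate* is a unitary
$$\exp\Big(i\sum_jw_j\varphi_jA_j\Big),$$
where the $A_j$ are known Hermitian operators of norm at most 1 on $n\ge1$ qubits. An *averaging circuit* is a fixed sequence of averaging gates and arbitrary input-independent operations. The $A_j$ need not commute, and they may change from gate to gate.

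**Theorem 3.** *Let $E\subset[-1,1]$ be a promise and let $g$ be a real polynomial of degree $D$. The output of any averaging circuit with $t$ averaging gates can be prepared up to trace distance $1/10$ with $O(M(D+\log 2M))$ calls, where*
$$M=t\,(n+\|g\|_{\rm w})+t^2\,\|g-\varphi\|_E^2 .$$

**Corollary 1.** *Up to powers of $\log(2tn)$, such a circuit can be simulated with*

1. *$O(t^{\kappa(\gamma)}+tn)$ calls under the promise of Theorem 1;*
2. *$O(tn)$ calls under any finite promise;*
3. *$O(tn)$ calls to a Boolean oracle for the labels that, with a fixed probability $r<1$ and without a flag, dephases its address register or depolarizes both query registers, as in [6].*

For example, evolution for time $t$ under $\sum_jw_j\varphi_jA_j$ needs only about $tn$ noisy queries to the signs in cases 2 and 3. Sampling the terms classically, as in qDRIFT [13], uses order $t^2$.

### 2.4 Comparison of settings

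| Oracle | Finding the only good arm | Counting, $N\ge\varepsilon^{-2}$ |
|---|---|---|
| Classical | $N$ | $\varepsilon^{-2}$ |
| Unitary | $\sqrt N$ [4] | $\varepsilon^{-1}$ [2, 3, 12] |
| One-time, $p_j\in\{\gamma,1-\gamma\}$ | $N$ [1] | $\varepsilon^{-1}$ (Thm. 2) |
| One-time, $p_j\notin(\gamma,1-\gamma)$ | $N$ [1] | $\varepsilon^{-\kappa(\gamma)}$ (Thm. 1) |

*Table 1: Query complexities for fixed $\gamma$, up to logarithmic factors.*

The last two rows show that allowing the arms to be less noisy, by unknown amounts, makes counting polynomially harder. Lower bounds based on fractional block sensitivity [8] cannot detect this, since they give only order $1/\varepsilon$ for counting.

Earlier positive results on noisy oracles do not apply here. The speedup in [1] uses an oracle that flags its failures. The simulation in [14] for the Regev–Schiff oracle cubes the query count, so it does not preserve quadratic speedups. Oracle distillation [15] treats noise that affects a small fraction of the address qubits, at an overhead polynomial in $N$. The protocol of [16] distills and teleports resource states, as ours does in spirit, but it rewrites the entire data table between rounds. Our correction needs a single lookup.

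## 3 Proof techniques and overview

### 3.1 Pure states from a channel oracle

Calling (1) $k$ times multiplies the amplitude of arm $j$ by a random sign with mean $x_j^k$. A linear combination of these operations [17] gives mean amplitude proportional to $g(x_j)$, with a normalization set by the weight of $g$. The fluctuations are independent across arms. Provided no arm has large probability, they therefore contribute only small eigenvalues to the density matrix, and they can be removed at constant overhead.

**Lemma 1.** *For every $q\in(0,1]$ there is an integer $C$ with the following property. For each $m\ge1$ and each dimension, there is a channel that maps $Cm$ copies of any state*
$$\rho=q'|\phi\rangle\langle\phi|+B,\qquad \|\phi\|=1,\quad q'\ge q,\quad 0\le B\le\frac1{Cm},$$
*to a state within trace distance $1/50$ of $\phi^{\otimes m}$.*

This is a case of purity amplification with many outputs, for which Li, Theil, Harrow and Chuang [18] developed a general theory. We include a short proof of the version we need. It matters that the error bound holds for all $m$ outputs jointly.

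Add a dummy index $0$ with $\varphi_0=1$. Put $\omega_0=1/2$ and $\omega_j=w_j/2$ for $j\ge1$.

**Lemma 2.** *Let $g$ have degree $D$, let $0<\lambda\le1$ satisfy $\lambda\|g\|_{\rm w}\le1$, and let $m\ge1$. With $O(m(D+\log2m))$ calls one can prepare, up to trace distance $1/25$, $m$ copies of the normalization of a vector*
$$v=\sum_j\sqrt{\omega_j}\,|j\rangle\big(|0\rangle+h_j|1\rangle\big),\tag{2}$$
*where $h_j\in[-1,1]$ and $|h_j-\lambda\varphi_j|\le\lambda\|g-\varphi\|_E$.*

### 3.2 A Grover step that ends by measuring the arm

The next lemma turns one copy of (2) into one step of coherent evolution. An overline denotes an average with weights $\omega_j$.

**Lemma 3.** *Let $\omega$ be a probability vector on any finite set, and let $B_j$ be known Hermitian unitaries. Suppose that $0<\lambda\le1$, $a_j\in\{\pm\lambda\}$, $h_j\in[-1,1]$ and $|h_j-a_j|\le e$. Put $K=\overline{aB}$. Using one copy of the normalized state (2) and the value of one $a_j$, one can implement $\exp(iK/(1+\lambda^2))$ with diamond-norm error $O(e^2+\|K\|^2)$.*

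To see the idea, take $h=a$ and $B_j=B$, and consider an eigenvector of $B$ with eigenvalue $s=\pm1$. Grover's reflection maps the amplitudes $1+isa_j$ to $1-isa_j+2is\bar a$. Their moduli do not depend on $s$, so measuring $j$ reveals nothing about $s$. A lookup then removes the phase of $1-isa_j$, and a small phase proportional to $s\bar a$ remains.

Amplitudes of this form occur in the mean estimation algorithm of Kothari and O'Donnell [19]. Here the measurement and the lookup take the place of the next coherent query, so the register that accumulates the phase never meets the oracle.

### 3.3 An adversary bound for one-time oracles

The channel defined by (1) has the dilation
$$V_x=P_0\otimes|0\rangle+\sum_{j\ge1}P_j\otimes\Big(x_j|0\rangle+\sqrt{1-x_j^2}\,|j\rangle\Big).$$
Each call appends one symbol to a *record* that the algorithm cannot access. Similar records are used in [6, 7, 8]. After deferring measurements, an algorithm with $T$ calls has states
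$$\psi_{s+1}(x)=U_{s+1}V_x\psi_s(x),\qquad 0\le s<T,$$
where $\psi_0$ and the unitaries $U_s$ do not depend on $x$. Let $Q_j$ project onto the records that do not contain $j$.

**Lemma 4.** *Fix an arm $j$ and all biases except $x_j=y$. Then*
$$a(y)=\bigoplus_{s<T}P_jQ_j\psi_s(x)$$
*is a polynomial $\sum_ky^ka_k$, and $\|a_k\|\le2\|a(y)\|$ for every $k$ and every $y\in[-1,1]$.*

This coefficient bound plays the role that the degree bound plays in the usual polynomial method. Its constant does not depend on $T$.

Now let $\mu_\pm$ be probability measures on a finite set $\Lambda\subset(-1,1)$. On $\mathbb C^\Lambda$, define $u_\pm=\sum_y\sqrt{\mu_\pm(y)}|y\rangle$ and $Y=\sum_yy|y\rangle\langle y|$, and choose a unitary $R$. Put
$$\Psi_s^\pm=\sum_{x\in\Lambda^N}\sqrt{\mu_\pm^{\otimes N}(x)}\;|x\rangle\otimes\psi_s(x),\qquad G=\prod_{j=1}^N\big(1+(R_j-1)Q_j\big),$$
where $R_j$ acts on the register holding $x_j$. The unitary $G$ applies $R$ to exactly those arms that are absent from the record. It is our adversary matrix, and the progress measure is $\Phi_s(R)=\langle\Psi_s^+,G\Psi_s^-\rangle$.

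**Proposition 1.** *We have $\Phi_0(R)=\langle u_+,Ru_-\rangle^N$ and*
$$|\Phi_T(R)-\Phi_0(R)|\le8T\sum_{k,l\ge0}\big|\langle Y^ku_+,(R-1)Y^lu_-\rangle\big| .$$

The right-hand side can be made small when $\mu_+$ and $\mu_-$ are statistically close and have nearly equal moments. By duality, an obstruction to finding such priors is a polynomial. This gives the following converse to Theorem 3.

**Proposition 2.** *Let $E\subset[-\beta,\beta]$ with $\beta<1$. Suppose that $T\ge1$ calls suffice to count to accuracy $\varepsilon$ with failure probability at most $1/400$. Put*
$$L=\frac1{1-\beta},\qquad S=560L^2T,\qquad D=\big\lceil L\ln(L\sqrt S)\big\rceil .$$
*If $N\ge50DS$, then there is a real polynomial $g$ of degree at most $D$ with*
$$\|g\|_{\rm w}\le66\,DS\varepsilon,\qquad\|g-\varphi\|_E\le22\sqrt S\,\varepsilon .$$

### 3.4 The exponent

In Theorem 1 we have $E=\{\alpha\le|y|\le1\}$ with $\alpha=1-2\gamma$, and $\varphi=\operatorname{sgn}$. The weight of a polynomial bounds its values on the complex unit disc, so the trade-off between weight and error is a question of complex analysis.

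**Lemma 5.** *Let $0<\alpha<1$ and $\theta=\theta(\alpha)=\frac4\pi\arctan\alpha$.*

*(a) For every large integer $\ell$, some real polynomial of degree at most $2\ell^2$ and weight $O(\ell^2e^{(1-\theta)\ell})$ approximates $\operatorname{sgn}$ on $\{\alpha\le|y|\le1\}$ with error $O(\ell e^{-\theta\ell})$.*

*(b) If a polynomial is bounded in modulus by $A\ge1$ on the unit disc and by $1$ on the real set $\{\alpha\le|y|\le1\}$, then it is bounded by $A^\theta$ on $[-\alpha,\alpha]$.*

The number $\theta$ is a harmonic measure. It is the probability that planar Brownian motion started at $0$ leaves the unit disc before meeting an allowed bias. Balancing $te^{(1-\theta)\ell}$ against $t^2e^{-2\theta\ell}$ gives the exponent
$$\frac2{1+\theta}=\frac{\pi}{2(\frac\pi4+\arctan\alpha)}=\frac{\pi}{2\arctan\frac{1+\alpha}{1-\alpha}}=\kappa(\gamma).\tag{3}$$

## 4 Discussion

Search and counting behave differently with channel oracles. Search needs amplitude to concentrate on one arm, and Lemma 4 shows that reward randomness prevents this from happening coherently. Counting needs only a phase to accumulate, and that phase survives a measurement of the arm. What limits counting is the part of the label that a polynomial of small weight cannot express.

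We mention two open questions. First, we have kept the promise fixed. The optimal joint dependence on $\varepsilon$ and on a vanishing reward gap remains to be found. Second, our algorithm distills all its resource states together and so uses a large quantum memory. We do not know whether the exponent $\kappa(\gamma)$ can be reached with polylogarithmic memory.

## A Overview of the Appendix

Appendices B and C contain the algorithm. Appendices D and E contain the lower bound and can be read independently of them. Appendix F solves the approximation problem, and Appendix G combines these parts to prove Theorems 1 and 2 and Corollary 1.

## B Preparation of the Resource States

### B.1 Proof of Lemma 1

Take $C$ large in terms of $q$. Let $\rho$ have eigenvalues $r_1\ge r_2\ge\dots$ and eigenvectors $|1\rangle,|2\rangle,\dots$. Then $r_1\ge q$ and $r_2\le1/(Cm)\le q/2$.

Projecting the equation $\rho|1\rangle=r_1|1\rangle$ orthogonally to $\phi$ shows that this component of $|1\rangle$ has norm at most $1/(qCm)$. Hence $|1\rangle^{\otimes m}$ is within trace distance $1/(qC)$ of $\phi^{\otimes m}$, and it suffices to prepare the former.

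Consider the Jucys–Murphy operators $J_k=\sum_{l<k}\mathrm{SWAP}_{lk}$. They commute, because $J_k$ commutes with every permutation of the first $k-1$ registers. Test each of the last $\lceil\sqrt C\rceil m$ registers $k$ by the two-outcome projective measurement that accepts when $J_k\ge\frac34q(k-1)$. Output the first $m$ accepted registers, or an arbitrary state if there are fewer.

The input is a mixture of product vectors $|a\rangle=|a_1,\dots,a_{Cm}\rangle$, with the $a_k$ drawn independently from $(r_1,r_2,\dots)$. Let $c_k$ count the $l<k$ with $a_l=a_k$. Then $J_k|a\rangle$ equals $c_k|a\rangle$ plus $k-1-c_k$ distinct other basis vectors. Given $a_k$, the count $c_k$ is binomial with parameters $k-1$ and $r=r_{a_k}$. Therefore
$$\mathbb E\Big[\big\|(J_k-(k-1)r)|a\rangle\big\|^2\;\Big|\;a_k\Big]=(k-1)\big(r(1-r)+1-r\big)\le k-1 .$$

Call test $k$ correct if it accepts exactly when $a_k=1$. By Chebyshev's inequality, it is incorrect with probability at most $16/(q^2(k-1))\le32/(q^2Cm)$. Since the tests commute, the union bound applies. If $f_a$ is the probability that some test is incorrect on $|a\rangle$, then $\mathbb Ef_a=O(q^{-2}C^{-1/2})$.

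On input $|a\rangle$, the joint state of registers and outcomes has squared fidelity $(1-f_a)^2$ with the undisturbed vector and the correct outcomes. The average trace distance between them is thus at most $\sqrt{2\mathbb Ef_a}$.

Finally, the number of tested registers with $a_k=1$ is binomial with mean at least $q\sqrt C\,m$. It is below $m$ with probability $O(q^{-1}C^{-1/2})$. All these errors tend to zero as $C\to\infty$, uniformly in $m$. ∎

### B.2 Proof of Lemma 2

Let $C$ be the constant of Lemma 1 for $q=1/2$. Call an arm *light* if $w_j\le1/(Cm)$. There are at most $Cm$ other arms. Look them all up, with total error probability at most $1/50$.

Define polynomials $f_j=\lambda g$ for light arms, and constant polynomials $f_j=\lambda\varphi_j$ for all other indices, including $0$. Their coefficients $f_{j,k}$ are known, and their weights are at most 1. Put $h_j=\lambda g(x_j)$ for light arms and $h_j=\lambda\varphi_j$ otherwise. These numbers satisfy the required bounds.

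Using a counter with basis $\bot,*,0,\dots,D$, prepare
$$\frac1{\sqrt2}\sum_j\sqrt{\omega_j}\,|j\rangle\Big(|\bot\rangle+\sum_k\sqrt{|f_{j,k}|}\,|k\rangle+\sqrt{1-\|f_j\|_{\rm w}}\,|*\rangle\Big).$$
For $s=1,\dots,D$, load the query registers, call the oracle, and undo the loading. The address is $|j\rangle$ if $j$ is light, and the uniform superposition otherwise. The reward qubit is $|-\rangle$ if the counter holds some $k\ge s$, and $|+\rangle$ otherwise. In total, the component $|j\rangle|k\rangle$ acquires the product of the first $k$ signs drawn for arm $j$.

Next apply a measurement whose success operator is the contraction
$$\sum_j|j\rangle\langle j|\otimes\Big(|0\rangle\langle\bot|+\sum_k\operatorname{sgn}(f_{j,k})\sqrt{|f_{j,k}|}\,|1\rangle\langle k|\Big).$$
On failure, output the maximally mixed state on an extra orthogonal subspace of dimension $Cm$.

For fixed signs, the unnormalized success vector is $2^{-1/2}\sum_j\sqrt{\omega_j}|j\rangle(|0\rangle+\hat h_j|1\rangle)$. The $\hat h_j\in[-1,1]$ are independent with means $h_j$, and they are deterministic unless $j$ is light. Averaging over the signs, the success branch is
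$$\tfrac12|v\rangle\langle v|+\tfrac12\sum_{j\text{ light}}\omega_j\operatorname{Var}(\hat h_j)\,|j,1\rangle\langle j,1| .$$
Since $\|v\|\ge1$, the output state satisfies the hypothesis of Lemma 1. Prepare $Cm$ independent copies and apply that lemma. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

Let $Z=1+\overline{h^2}$. Perform the following steps.

1. Conditioned on $|j\rangle|1\rangle$, apply $iB_j$ to the target. Then measure the resource qubit in the basis $|\pm\rangle$.
2. If the outcome is $+$, reflect the index register about $\sum_j\sqrt{\omega_j}|j\rangle$.
3. Measure $j$, obtain $a_j$, and apply the unitary $(1+ia_jB_j)/\sqrt{1+\lambda^2}$.

Step 1 maps a target vector $\psi$ to $(2Z)^{-1/2}\sum_j\sqrt{\omega_j}|j\rangle(1\pm ih_jB_j)\psi$. In the $+$ branch, step 2 replaces $h_jB_j$ by $2\overline{hB}-h_jB_j$. Before the correction, the operator attached to $(j,\pm)$ is therefore $1-ia_jB_j+iF_{j,\pm}$, where
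$$F_{j,-}=(a_j-h_j)B_j,\qquad F_{j,+}=(a_j-h_j)B_j+2\overline{hB}.$$
The Kraus operators of the whole procedure are $\sqrt{c\,\omega_j/2}\,(1+M_{j,\pm})$, with
$$c=\frac{1+\lambda^2}{Z},\qquad M_{j,\pm}=\frac{iF_{j,\pm}-a_jB_jF_{j,\pm}}{1+\lambda^2}.$$

Put $b=e+\|K\|$. Then $\|\overline{hB}\|\le b$, $\|M_{j,\pm}\|\le3b$, $c\le2$ and $|c-1|\le2e$. Extend the overline to include an average over a uniform sign. Using $B_j^2=1$, we find
$$\overline F=K,\qquad\overline{aBF}=\overline{a(a-h)}+K\,\overline{hB}.$$
The first identity is exact, because the errors $h_j-a_j$ cancel between the two branches. It follows that $\overline M=iK/(1+\lambda^2)+d+O(b^2)$ for a real scalar $d$. The channel is
$$\rho\mapsto c\big(\rho+\overline M\rho+\rho\overline M^\dagger+\overline{M\rho M^\dagger}\big)=c(1+2d)\rho+\frac{i[K,\rho]}{1+\lambda^2}+O(b^2).$$
The remainder is bounded in diamond norm, since all estimates are operator-norm bounds on left and right factors. Trace preservation forces $c(1+2d)=1+O(b^2)$. Conjugation by $\exp(iK/(1+\lambda^2))$ has the same expansion, which proves the lemma. ∎

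### C.2 Simulating the circuit

Write $\delta=\|g-\varphi\|_E$, and let $c_0$ be a small absolute constant. Choose
$$\lambda\le\frac{c_0}{1+\|g\|_{\rm w}+t\delta^2},$$
within a constant factor of this bound, such that $\tau=\lambda/(2+2\lambda^2)$ is the reciprocal of an integer. Split each averaging gate $e^{iH}$, where $H=\sum_jw_j\varphi_jA_j$, into $1/\tau$ steps $e^{i\tau H}$. There are $m=t/\tau=O(M)$ steps in all. Prepare $m$ resource states by Lemma 2.

Lemma 3 is accurate when $K$ is small, so we subtract a classical estimate of $H$. Draw $tn$ arms independently from $w$ and look up their labels. For each gate, let $\hat H$ be the average of $\varphi_jA_j$ over this sample.

The matrix Hoeffding inequality [20, Thm. 1.3] implies that an average of $k$ independent centred Hermitian $d\times d$ matrices of norm at most 2 has norm at least $s$ with probability at most $2d\,e^{-ks^2/32}$. Taking $k=tn$ and $d=2^n$ gives
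$$\mathbb E\|H-\hat H\|^2=O(1/t).\tag{4}$$

We use the interaction picture, as in [21]. Define the known Hermitian contractions
$$A_0'=-\hat H,\qquad A_j'=\frac1\tau\int_0^\tau e^{-is\hat H}A_je^{is\hat H}\,ds\quad(j\ge1).$$
The operator $H'=\sum_{j\ge1}w_j\varphi_jA_j'-\hat H$ is the time average of $e^{-is\hat H}(H-\hat H)e^{is\hat H}$, which generates $e^{-is\hat H}e^{isH}$. Hence $\|H'\|\le\|H-\hat H\|$, and the first-order Dyson expansion gives
$$e^{i\tau H}=e^{i\tau\hat H}e^{i\tau H'}+O\big(\tau^2\|H-\hat H\|^2\big).$$

The first factor needs no queries. For the second, append a qubit $|+\rangle$ to the resource state, which splits each index $j$ into two indices $(j,\pm)$ of equal weight. Append a qubit $|0\rangle$ to the target. With Pauli matrices $\mathsf X,\mathsf Z$ on that qubit, set
$$B_{j,\pm}=A_j'\otimes\mathsf Z\pm\sqrt{1-A_j'^2}\otimes\mathsf X,\qquad a_{j,\pm}=\lambda\varphi_j .$$
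The $B_{j,\pm}$ are Hermitian unitaries, and $K=\frac\lambda2H'\otimes\mathsf Z$. Lemma 3 therefore implements $e^{i\tau H'}$ with one lookup and error $O(\lambda^2(\delta^2+\|H-\hat H\|^2))$.

Sum over the $m$ steps and average over the sample. By (4), the total error is
$$O\big(m\lambda^2(\delta^2+1/t)\big)=O\big(\lambda(t\delta^2+1)\big)=O(c_0),$$
which is at most $1/50$ for small $c_0$.

There are $m+tn=O(M)$ lookups. With $O(\log2M)$ pulls each, their total error probability is at most $1/50$. Adding the error and the cost of Lemma 2 proves the theorem. ∎

## D Proof of Proposition 1

### D.1 Proof of Lemma 4

Put $\phi_s(y)=Q_j\psi_s(x)$. Let $W_s$ be the isometry $U_{s+1}V_x$ evaluated at $x_j=1$. The definition of $V_x$ gives
$$\phi_{s+1}(y)=W_s(1-P_j+yP_j)\phi_s(y).$$

We view this recursion as a lossless linear system with feedback $y$, as is standard in systems theory. Given $b=(b_s)_{s<T}$ with each $b_s$ in the range of $P_j$, define
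$$\chi_0=0,\qquad\chi_{s+1}=W_s\big((1-P_j)\chi_s+b_s\big),\qquad(\mathcal Sb)_s=P_j\chi_s .$$
Then $\|\chi_{s+1}\|^2=\|\chi_s\|^2-\|P_j\chi_s\|^2+\|b_s\|^2$. Summing gives $\|b\|^2-\|\mathcal Sb\|^2=\|\chi_T\|^2\ge0$, so $\mathcal S$ is a contraction. It is nilpotent, because $(\mathcal Sb)_s$ depends only on $b_0,\dots,b_{s-1}$.

For $b=y\,a(y)$, induction gives $\chi_s=\phi_s(y)-\phi_s(0)$. Hence
$$(1-y\mathcal S)\,a(y)=a(0).$$
It follows that $a(y)=\sum_ky^k\mathcal S^ka(0)$ and $\|a_k\|\le\|a(0)\|\le2\|a(y)\|$. ∎

### D.2 The change in progress

The record is initially empty, which gives the formula for $\Phi_0$. The unitaries of the algorithm commute with $G$, so only calls change $\Phi_s$.

Let $V=\sum_x|x\rangle\langle x|\otimes V_x$. Both $V$ and $G$ preserve the range of each $P_j$. Let $G_{-j}$ be $G$ without its $j$-th factor.

On the range of $P_0$, a call appends the symbol $0$, which leaves $G$ unchanged. On the range of $P_j$ with $j\ge1$, we have $V=Y_j\otimes|0\rangle+\sqrt{1-Y_j^2}\otimes|j\rangle$, and appending the symbol $j$ turns $G$ into $G_{-j}$. On this range,
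$$V^\dagger GV=G_{-j}\Big(Y_j\big(1+(R_j-1)Q_j\big)Y_j+1-Y_j^2\Big).$$
Therefore
$$V^\dagger GV-G=\sum_{j\ge1}P_jQ_jG_{-j}\big(Y_j(R_j-1)Y_j-(R_j-1)\big).\tag{5}$$

Let $T_j^\pm=\sum_{s<T}\|P_j\Psi_s^\pm\|^2$, so that $\sum_jT_j^\pm\le T$. Separating the register of $x_j$ from all others, Lemma 4 gives
$$\bigoplus_{s<T}P_jQ_j\Psi_s^\pm=\sum_kY^ku_\pm\otimes A_{j,k}^\pm,\qquad\|A_{j,k}^\pm\|^2\le4T_j^\pm .$$
The norm bound follows by averaging $\|a_k\|^2\le4\|a(x_j)\|^2$ over $x\sim\mu_\pm^{\otimes N}$.

Write $\Gamma_{k,l}=\langle Y^ku_+,(R-1)Y^lu_-\rangle$. The operator $G_{-j}$ is unitary and acts only on the second tensor factor. Summing (5) over the calls gives
$$|\Phi_T-\Phi_0|\le\sum_j4\sqrt{T_j^+T_j^-}\,\sum_{k,l}|\Gamma_{k+1,l+1}-\Gamma_{k,l}|\le8T\sum_{k,l}|\Gamma_{k,l}|,$$
where the last step uses Cauchy–Schwarz. ∎

## E Proof of Proposition 2

Put $\zeta=S^{-1/2}<1/20$, and note that $D\ge L\ge1$. For a measure $\nu$ on $E$, write $\nu(f)=\int f\,d\nu$, let $\|\nu\|_1$ be its total variation norm, and set $\|\nu\|_*=\sum_{k\ge0}|\nu(y^k)|$. Then
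$$\|\nu\|_*\le L\|\nu\|_1,\qquad\|g\nu\|_*\le\|g\|_{\rm w}\|\nu\|_* .\tag{6}$$

**An extremal measure.** Let $b$ be the maximum of $\nu(\varphi)$ over real signed measures on $E$ with
$$\nu(1)=0,\qquad\|\nu\|_1\le\zeta,\qquad\sum_{k=1}^D|\nu(y^k)|\le\zeta^2 .\tag{7}$$
For $\|\nu\|_1\le\zeta$, the vector of the relevant integrals ranges over the convex hull of the compact set $\{\pm\zeta(1,y,\dots,y^D,\varphi(y)):y\in E\}$. So the maximum is attained by a finitely supported $\nu$, which we now fix.

Placing masses $\pm\zeta^2/(2D)$ at points of $E_\pm$ is feasible. Also $L\beta^D\le\zeta$, which bounds the moments beyond degree $D$. Hence
$$\zeta^2/D\le b\le\zeta,\qquad\|\nu\|_*\le2\zeta^2 .\tag{8}$$

**The dual polynomial.** Consider the open convex subset of $C(E)$ consisting of the sums $g+f$, where $\deg g\le D$, $|g_k|\le2b/\zeta^2$ for $k\ge1$, and $\|f\|_E<2b/\zeta$. We claim that it contains $\varphi$.

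Otherwise, the Hahn–Banach theorem separates $\varphi$ from this set by a nonzero measure $\nu'$. Since $g_0$ is unrestricted, $\nu'(1)=0$, and
$$\nu'(\varphi)\ge2b\Big(\zeta^{-2}\sum_{k=1}^D|\nu'(y^k)|+\zeta^{-1}\|\nu'\|_1\Big).$$
Rescale $\nu'$ so that the bracket equals 1. Then $\nu'$ satisfies (7) and has value at least $2b$, a contradiction.

For the resulting polynomial, evaluation at a point of $E$ gives $|g_0|\le1+2b/\zeta+2Db/\zeta^2$. By (8), this is at most $4Db/\zeta^2$. Thus
$$\|g\|_{\rm w}\le6Db/\zeta^2,\qquad\|g-\varphi\|_E\le2b/\zeta .\tag{9}$$
It remains to prove that $b\le11\varepsilon$. We will use one further estimate. Splitting $\varphi=g+(\varphi-g)$ and applying (6), (8) and (9) gives
$$\|\varphi\nu\|_*\le12Db+2Lb\le14Db .\tag{10}$$

**Two adversaries.** Let $\Lambda$ be the support of $\nu$. Put $\mu=|\nu|/\|\nu\|_1$ and $\mu_\pm=\mu\pm\nu$. These are probability measures, and
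$$\sqrt{\mu_+\mu_-}=c\mu,\qquad c=\sqrt{1-\|\nu\|_1^2}=\langle u_+,u_-\rangle .$$
Let $\Pi$ project onto the span of $u_+$ and $u_-$. The rotation of this plane that takes $u_-$ to $u_+$ is
$$R=1+|u_+\rangle\langle u_-|-|u_-\rangle\langle u_+|-(1-c)\Pi .$$
For functions $f,f'$ on $\Lambda$, acting by multiplication, substitution gives
$$\langle fu_+,(R-1)f'u_-\rangle=\nu(f)^*\mu_-(f')-\mu(f)^*\nu(f')+(1-c^2)\mu(f)^*\mu(f')-(1-c)\langle fu_+,\Pi f'u_-\rangle .$$
The last two terms together have modulus at most $2\zeta^2\|f\|_\infty\|f'\|_\infty$.

Put $\xi=\pi/(2bN)$. By (8) and $N\ge50DS$, we have $\xi\le\pi/100$. The second adversary is $R'=e^{-i\xi\varphi}Re^{i\xi\varphi}$.

Apply the identity above with $f=y^ke^{i\xi\varphi}$ and $f'=y^le^{i\xi\varphi}$. Since $e^{i\xi\varphi}=\cos\xi+i\varphi\sin\xi$, the bounds (8) and (10) give
$$\sum_{k,l}\big|\langle Y^ku_+,(R'-1)Y^lu_-\rangle\big|\le2L(2\zeta^2+14Db\xi)+2L^2\zeta^2\le\frac{7L^2}S .$$
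The same bound holds for $R$, by replacing $\xi$ with $0$. Proposition 1 now yields
$$|\Phi_T(R)-\Phi_0(R)|\le\tfrac1{10},\qquad|\Phi_T(R')-\Phi_0(R')|\le\tfrac1{10}.\tag{11}$$

**The initial values are far apart.** We have $\Phi_0(R)=1$ and $\Phi_0(R')=z^N$. Using $Ru_-=u_+$ and $\mu_+(\varphi)-\mu_-(\varphi)=2b$, we compute
$$z=\cos^2\xi+\sin^2\xi\,\langle\varphi u_+,R\varphi u_-\rangle-ib\sin2\xi .$$
The inner product is real and lies in $[-1,1]$, so $\operatorname{Re}z\in[\cos2\xi,1]$. Thus $|\arg z|$ lies between $\arctan(b\sin2\xi)$ and $b\tan2\xi$. Both are within one percent of $2b\xi=\pi/N$. Hence $\operatorname{Re}z^N\le0$, and
$$|\Phi_0(R')-\Phi_0(R)|\ge1 .\tag{12}$$

**The final values are close.** Let $\Sigma$ be the observable $\sum_j\varphi(x_j)$ on the input registers. Let $\hat\Sigma$ be the algorithm's estimate of it, as an observable on the output register. The adversary matrix of $R'$ is $e^{-i\xi\Sigma}Ge^{i\xi\Sigma}$, and $\hat\Sigma$ commutes with both $\Sigma$ and $G$. Therefore
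$$\Phi_T(R')=\big\langle e^{i\xi(\Sigma-\hat\Sigma)}\Psi_T^+,\;G\,e^{i\xi(\Sigma-\hat\Sigma)}\Psi_T^-\big\rangle .$$
By correctness, $|\Sigma-\hat\Sigma|\le2\varepsilon N$ except with probability $1/400$. So
$$\big\|(e^{i\xi(\Sigma-\hat\Sigma)}-1)\Psi_T^\pm\big\|\le2\varepsilon N\xi+\tfrac1{10}=\frac{\pi\varepsilon}b+\tfrac1{10},$$
and consequently $|\Phi_T(R')-\Phi_T(R)|\le2\pi\varepsilon/b+1/5$.

Together with (11) and (12), this gives $1\le2/5+2\pi\varepsilon/b$. Hence $b\le11\varepsilon$, and (9) completes the proof. ∎

## F Proof of Lemma 5

For $0<a<1$ and $|z|<1$, define
$$\Omega_a(z)=\frac4\pi\arctan\sqrt{\frac{a^2-z^2}{1-a^2z^2}},$$
taking the root with nonnegative real part. The fraction maps the disc into itself. It is real and nonpositive exactly on the two real slits $a\le|z|<1$. The function $\arctan$ maps the right half of the unit disc onto the strip of points with real part in $(0,\pi/4)$. This gives three properties.

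- The function $\operatorname{Re}\Omega_a$ is continuous with values in $[0,1)$. It vanishes on the slits, is harmonic off them, and tends to 1 at every point of the unit circle other than $\pm1$.
- On $[-a,a]$, the function $\Omega_a$ is real, with maximum $\Omega_a(0)=\theta(a)$.
- The function $\cosh(\ell\Omega_a)$ is holomorphic on the whole disc, because it is an even function of the square root.

**(a)** Put $r=1-1/\ell$ and $f(z)=\cosh(\ell\,\Omega_{r\alpha}(rz))$. This function is even, holomorphic and bounded by $e^\ell$ on $|z|<1/r$, and it is real on the real axis. On the real set $\alpha\le|y|\le1$ the argument of $\cosh$ is imaginary, so $|f|\le1$ there. On $[-\alpha,\alpha]$ we have $f\ge1$.

The map $(a,y)\mapsto\Omega_a(y)$ is smooth near $(\alpha,0)$. For large $\ell$, it follows that $f\ge ce^{\theta\ell}$ on $[0,1/\ell]$, for a constant $c>0$. Hence
$$I=\int_0^\alpha f(y)\,dy\ge\frac{c\,e^{\theta\ell}}\ell .$$

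The odd function $I^{-1}\int_0^zf$ equals $\pm1$ at $\pm\alpha$. It differs from $\operatorname{sgn}$ by at most $1/I$ on $\alpha\le|y|\le1$. Let $g$ be its Taylor polynomial of degree $2\ell^2$.

Cauchy's estimate gives $|f_k|\le e^\ell r^k$ for the Taylor coefficients of $f$. Thus $\|g\|_{\rm w}\le\ell e^\ell/I$, and the truncation error on $[-1,1]$ is at most $\ell e^\ell r^{2\ell^2}/I\le1/I$. These are the claimed bounds.

**(b)** Let $f$ be the polynomial, which we may assume is nonzero. On the disc with the slits removed, the function $\ln|f|-(\ln A)\operatorname{Re}\Omega_\alpha$ is subharmonic and bounded above. Its upper limit is at most zero at all boundary points, except possibly $\pm1$.

The extended maximum principle [22] states that a subharmonic function that is bounded above on a bounded domain, with nonpositive upper limits at all but finitely many boundary points, is nonpositive. Since $\Omega_\alpha\le\theta$ on $[-\alpha,\alpha]$, the claim follows. ∎

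## G Proofs of Theorems 1 and 2 and Corollary 1

Counting is an averaging circuit. Take uniform $w$ and $A_j=|1\rangle\langle1|$ on one qubit. The gate then applies the phase $N^{-1}\sum_j\varphi_j\in[-1,1]$. Phase estimation finds it to accuracy $\varepsilon$ with probability at least $9/10$, using $t=O(1/\varepsilon)$ gates.

Alternatively, one can look up every label with $O(N\log2N)$ calls. This is only needed when $N\le\varepsilon^{-2}$, and it accounts for the term $N$ in both upper bounds.

### G.1 Proof of Theorem 2

For $t\ge1$ we have $t/4\le W_E(t)\le t^2$. The upper estimate uses $g=0$, and the lower one uses $\|g\|_{\rm w}+\|g-\varphi\|_E\ge1$. Also, $W_E(Ct)\le C^2W_E(t)$ for $C\ge1$.

Choose $g$ within a factor 2 of the infimum defining $W_E(t)$. Then $\|g\|_{\rm w}\le2t$. Since $E\subset[-\beta,\beta]$ for some $\beta<1$, truncating $g$ at degree $O(\log t)$ changes it on $E$ by at most $1/t$. Theorem 3 gives $Q_E=O(W_E(1/\varepsilon)\log(1/\varepsilon))$.

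Conversely, the median of a constant number of runs has failure probability at most $1/400$ and uses $T=O(Q_E)$ calls. By Proposition 2, either $N<50DS$ or $W_E(1/\varepsilon)\le66DS+484S$. In both cases,
$$\min\{N,W_E(1/\varepsilon)\}=O(T\log2T).$$
The left-hand side is at most $\varepsilon^{-2}$, so the lower bound follows. ∎

### G.2 Proof of Corollary 1

For part 1, use Lemma 5(a) with $\ell=\lceil\ln t/(1+\theta)\rceil$, increased to a constant if necessary. By (3), both $t\|g\|_{\rm w}$ and $t^2\|g-\varphi\|_E^2$ are $O(\ell^2t^{\kappa(\gamma)})$. Now apply Theorem 3. For part 2, apply it to a polynomial that interpolates $\varphi$ on $E$.

For part 3, the noiseless oracle is (1) with $\sigma_j=\varphi_j$, and we take $g(y)=y$. Lookups are still possible by majority vote. The only other use of the oracle is in Lemma 2, so it suffices to recheck that lemma.

Take $C$ from Lemma 1 with $q=(1-r)/2$. If $N<2Cm$, look up all labels. Otherwise, run the preparation of Appendix B.2, which now makes one call. In addition, declare failure unless the query registers return to their initial state when the loading is undone. There are three cases.

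- Without an error, the success vector is $v/\sqrt2$.
- A depolarizing error passes the new test with probability $1/(2N)$.
- A dephasing error with outcome $l$ gives the success vector $(v_l+v'/N)/\sqrt2$. Here $v'$ is the part of $v$ on indices that are not light, and $v_l$ is the part on arm $l$ if that arm is light and zero otherwise.

In the last case, the sum over $l$ of the outer products is at most $\sum_l|v_l\rangle\langle v_l|+|v'\rangle\langle v'|/N$. The supports are orthogonal, so this operator has norm at most $\max\{1/(Cm),2/N\}=1/(Cm)$. Lemma 1 therefore applies for both kinds of noise. ∎

### G.3 Proof of Theorem 1

The upper bound follows from part 1 of Corollary 1.

For the lower bound, take an algorithm with failure probability at most $1/400$ and $T=O(Q_E)$ calls. We may assume that $\varepsilon$ is small in terms of $\gamma$, and that $T\le\varepsilon^{-2}$. Put $L=\ln(1/\varepsilon)$ and $\beta=1-1/L\ge(1+\alpha)/2$.

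Apply Proposition 2 to the smaller promise $\alpha\le|y|\le\beta$. Here $S=560L^2T$, so $\ln S=O(L)$ and $D=O(L^2)$. If $N<50DS$, then $T=\Omega(N/L^4)$ and we are done. Otherwise, let $g$ be the polynomial given by the proposition.

Markov's inequality states that a polynomial of degree $D$ bounded by $\delta$ on an interval of length $d$ has derivative at most $2D^2\delta/d$ there. Applying it to $g\mp1$ gives
$$|g'(y)|\le C_1D^2\varepsilon\sqrt S\qquad\text{for }\alpha\le|y|\le\beta,$$
with a constant $C_1\ge66$ that depends only on $\gamma$. On the unit disc, we have $|g'|\le D\|g\|_{\rm w}\le C_1D^2\varepsilon S$.

Apply Lemma 5(b), with $\alpha/\beta$ in place of $\alpha$ and $A=\sqrt S$, to the polynomial $g'(\beta z)/(C_1D^2\varepsilon\sqrt S)$. Since $\theta(\alpha/\beta)=\theta(\alpha)+O(1/L)$ and $\ln S=O(L)$, we obtain
$$|g'(y)|=O\big(D^2\varepsilon S^{(1+\theta)/2}\big)\qquad\text{for }y\in[-\alpha,\alpha].$$

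On the other hand, $g(\alpha)-g(-\alpha)\ge2-44\varepsilon\sqrt S$. Together these bounds give $1=O(D^2\varepsilon S^{(1+\theta)/2})$. By (3),
$$S=\Omega\big((L^4\varepsilon)^{-\kappa(\gamma)}\big).$$
Since $\kappa(\gamma)<2$, this yields $T=\Omega(\varepsilon^{-\kappa(\gamma)}/L^{10})$. ∎
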